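# The Price of Negation in Abduction with Penalization: Auxiliary Hypotheses versus Program Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Perri, Scarcello and Leone showed that negation does not raise the complexity of the main reasoning tasks of abduction with penalization. We ask what it costs to remove it. A ground stratified program with $n$ hypotheses is to be replaced by a positive program with $k$ auxiliary hypotheses, having the same optimal explanations under every strictly positive penalty function. We give a translation whose size is $n^{n/2^k}$ times a polynomial in the size of the source.

Our main result is a reduction showing that, for $k$ close to $\log n$, substantially smaller translations would give faster nonuniform algorithms for circuit satisfiability. Under the nonuniform form of $\mathrm{FPT}\neq\mathrm{W[P]}$, polynomial size is attainable with $\log n-O(1)$ auxiliary hypotheses, but not with $\log n-\omega(1)$. If exhaustive search is optimal for circuit satisfiability among algorithms with advice, then the worst-case size with $\log n-j$ auxiliary hypotheses, for constant $j$, has exponent $2^j\pm O(1)$. Without any assumption, polynomial size requires $\log n-2\log\log n-O(1)$ auxiliary hypotheses.

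## 1 Introduction

In abduction with penalization, a logic program describes a domain, each hypothesis has a cost, and one looks for the cheapest sets of hypotheses that explain some observations. Perri, Scarcello and Leone (2005) studied this form of reasoning under the stable model semantics. They proved that relevance and necessity are $\Delta_2^P$-complete, and that computing an optimal explanation is $\mathrm{FP}^{\mathrm{NP}}$-complete, whether or not the program contains negation. They concluded that negation is free for these tasks.

Equal complexity does not say that a given program can do without negation. Consider a diagnostic program whose hypotheses are faults and whose penalties reflect failure rates. The rates are revised from time to time, while the program stays the same. A positive replacement for this program should keep its hypotheses and return the right diagnoses whatever the rates are.

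The customary replacement introduces an auxiliary hypothesis for each negated atom (Eshghi and Kowalski 1989). This keeps the program small, but every new hypothesis doubles the space of candidate explanations. At the other extreme, one rule for each minimal explanation needs no new hypotheses, but may take exponential space. In this paper we study the trade-off between these two resources.

Figure 1 shows the results for ground stratified programs of polynomial size with $n$ hypotheses. Here $k$ is the number of auxiliary hypotheses and $x=n/2^k$. The assumptions are defined in Section 5.1. Assumption (W) is the nonuniform form of $\mathrm{FPT}\ne\mathrm{W[P]}$. Assumptions (S) and (S′) say that exhaustive search is optimal for circuit satisfiability, even for algorithms with advice.

| Auxiliary hypotheses | Size achieved | Worst-case size required | Assumption |
|---|---|---|---|
| any $k\le\log n$ | $n^{x+O(1)}$ | $2^{\Omega(\sqrt x)}/n^{O(1)}$ | none |
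| $\log n-j$, $j$ constant | $n^{2^j+O(1)}$ | exponent unbounded in $j$ | (W) |
| $\log n-j$, $j$ constant | $n^{2^j+O(1)}$ | $n^{2^j-O(1)}$ | (S) |
| $x\to\infty$, $x=n^{o(1)}$ | $n^{(1+o(1))x}$ | $n^{(1-o(1))x}$ | (S′) |

*Figure 1. The size of positive translations. In the two middle rows, $n$ ranges over powers of two and the lower bounds hold infinitely often.*

Thus, under (S), each auxiliary hypothesis withheld below $\log n$ squares the worst-case size, up to a fixed polynomial factor.

The first row adapts recent work on circuits with few NOT gates (Kardeş 2026; Sheshadri 2026). It leaves a gap of $2\log\log n$ in the number of hypotheses, and its lower bound says nothing when $x\le\log^2 n$. The other rows close this gap, conditionally, and need a different argument. We build a chain of explanations in which every step adds about $x$ hypotheses and conceals a witness of about $x\log n$ bits. The whole chain carries far more than $n$ bits, so the hypotheses have to be reused as a rewritable memory.

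The contributions are the following.

- We define negation elimination for abduction with penalization, and give a translation for every number of auxiliary hypotheses.
- We prove a reduction that turns small translations into algorithms for circuit satisfiability. It applies even if the translation is arbitrarily hard to find and may change the penalties.
- We derive the threshold $\log n-O(1)$ under (W), and the exponent of the size, up to an additive constant, under (S).

Section 2 fixes the notation, and Section 3 defines translations. Section 4 gives the upper bound. Section 5 states the lower bounds, and Section 6 proves the reduction behind them. Section 7 discusses related work, and Section 8 concludes. Two calculations are deferred to the appendix.

## 2 Preliminaries on Abductive Logic Programs

### 2.1 Abduction with penalization

All programs are ground, and logarithms are to base 2. A *problem* is a triple $\mathcal A=\langle H,P,O\rangle$, where $H$ is a finite set of atoms (the hypotheses), $P$ is a program with no hypothesis in a rule head, and $O$ is a set of literals (the observations). Its size $\|\mathcal A\|$ is $|H|$ plus the number of atom occurrences in $P$ and $O$.

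A set $S\subseteq H$ is *admissible* if $P\cup\mathit{facts}(S)$ has a stable model in which $O$ is true. It is *minimal* if, in addition, no proper subset is admissible. For a penalty function $\gamma:H\to\mathbb R_{\ge0}$, we write $\mathit{Opt}(\mathcal A,\gamma)$ for the family of admissible sets of least total penalty.

A problem is *stratified*, or *positive*, if its program is. As in Perri et al., a positive program may contain negation-free strong constraints, and the observations may contain negative literals.

### 2.2 Programs and circuits

We identify sets with their characteristic vectors. The admissible sets of a stratified problem are recognized by a Boolean circuit of size $\|\mathcal A\|^{O(1)}$. Conversely, the sets accepted by a circuit are the admissible sets of a stratified problem of linear size, with one atom for each gate.

Every circuit can be rewritten, at linear cost, as a monotone circuit applied to the inputs and their complements. A threshold function of $n$ inputs has a monotone circuit of size $O(n^2)$.

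**Lemma 2.1.** *For every positive problem $\mathcal B$ there are monotone functions $f,g$ such that $S$ is admissible if and only if $f(S)=1$ and $g(S)=0$. The function $f$ can be evaluated in linear time from $\mathcal B$, and has a monotone circuit of size $O(\|\mathcal B\|^2)$. Conversely, any two monotone circuits $f,g$ arise in this way from a positive problem of linear size.*

*Proof.* Let $M$ be the least model of the rules together with $\mathit{facts}(S)$. Put $f(S)=1$ if $M$ contains all positive observations. Put $g(S)=1$ if $M$ violates a constraint or a negative observation. Both functions are monotone. The model $M$ can be computed in linear time (Dowling and Gallier 1984), and also by $\|\mathcal B\|$ rounds of the immediate consequence operator.

For the converse, write the gates as rules, and observe the output of $f$ positively and the output of $g$ negatively. ∎

## 3 A Model of Negation Elimination

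**Definition 3.1 (Translation).** Let $\mathcal A$ have a set $H$ of $n$ hypotheses. Let $\mathcal B$ be a positive problem with hypotheses $H\cup Z$, where $Z\cap H=\emptyset$ and $|Z|\le k$. Consider the condition

$$\{S\cap H: S\in\mathit{Opt}(\mathcal B,\gamma')\}=\mathit{Opt}(\mathcal A,\gamma).\tag{1}$$

We call $\mathcal B$ a *$k$-translation* of $\mathcal A$ if (1) holds for every $\gamma:H\to\mathbb R_{>0}$, where $\gamma'$ extends $\gamma$ by zero on $Z$.

We call $\mathcal B$ a *weak $k$-translation* if for every $\gamma:H\to\{1,n+1\}$ there is some $\gamma':H\cup Z\to\mathbb R_{\ge0}$ satisfying (1).

Our upper bound produces translations. Our lower bounds hold even for weak ones.

**Example 3.2 (Staircase Light).** A lamp is on when an odd number of $n$ switches have been flipped. The hypotheses are $\mathtt{flip}_1,\dots,\mathtt{flip}_n$, the observation is $\mathtt{on}_n$, and for $1\le i\le n$ the rules are

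$$\mathtt{on}_i\leftarrow \mathtt{on}_{i-1},\ \mathit{not}\ \mathtt{flip}_i.\qquad\qquad \mathtt{on}_i\leftarrow \mathit{not}\ \mathtt{on}_{i-1},\ \mathtt{flip}_i.$$

Under strictly positive penalties, the optimal explanations are the cheapest single switches. Hence the rules $\mathtt{on}_n\leftarrow\mathtt{flip}_i$ form a $0$-translation.

The example explains why we take penalties to be strictly positive. With $\gamma=0$, all admissible sets would have to be preserved. By Lemma 2.1, two nested odd sets would then need different subsets of $Z$, so $2^k\ge n/2$ at any size. With strictly positive penalties there is no such obstacle: a $0$-translation always exists, and only its size is in question.

The restriction to stratified programs is needed as well. With unstratified negation, the hypotheses can encode a formula, using one pair of hypotheses per bit, while the program guesses an assignment. A $k$-translation then decides satisfiability with $2^k$ least-model computations. Polynomial size with $k=O(\log n)$ would therefore imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

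All our lower bounds rest on the following counting function.

**Lemma 3.3.** *Let $\mathcal B$ be a weak $k$-translation of $\mathcal A$, with $f$ as in Lemma 2.1. For $S\subseteq H$, put*

$$N(S)=|\{Y\subseteq Z: f(S\cup Y)=1\}|.$$

*Then $N$ is monotone and $0\le N\le2^k$. Moreover, $N(T\setminus\{e\})<N(T)$ whenever $T$ is minimal for $\mathcal A$ and $e\in T$.*

*Proof.* Only the last claim needs an argument. Let $\gamma$ be $1$ on $T$ and $n+1$ elsewhere. Then $\mathit{Opt}(\mathcal A,\gamma)=\{T\}$, so some set $T\cup Y$ is optimal for $\mathcal B$ under the corresponding $\gamma'$.

Suppose that $f((T\setminus\{e\})\cup Y)=1$. Since $g$ is monotone, this smaller set is admissible for $\mathcal B$. It costs no more, so it is optimal, contrary to (1). Hence $Y$ is counted by $N(T)$ and not by $N(T\setminus\{e\})$. ∎

## 4 From Stratified Programs to Positive Programs

The translation uses the auxiliary hypotheses to name a short interval of cardinalities. Within such an interval, negation can be simulated by the pseudo-complement method of Berkowitz (1982).

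The next lemma is a variant of Lemma 5.1 of Kardeş (2026). There, the monotone function is given by a small circuit. Here it is the upward closure of the admissible sets, which need not have one.

**Lemma 4.1.** *Let $\mathcal A$ be stratified, and let $\ell\ge0$ and $w\ge1$. Put $F(S)=1$ if $S$ contains an admissible set of size at least $\ell$. There is a monotone circuit of size $n^w\|\mathcal A\|^{O(1)}$ that agrees with $F$ on all sets of size less than $\ell+w$.*

*Proof.* Let $C(y,\bar y)$ be a monotone circuit that recognizes the admissible sets when $\bar y$ is the complement of $y$. For each $D\subseteq H$ with $|D|\le w$ we define a monotone function $M_D$ of $S$.

Let $\theta_D$ be the condition $|S\setminus D|\ge\ell$. If $|D|=w$, put $M_D=\theta_D$. Otherwise put

$$M_D=\theta_D\wedge\Big(C(y,\bar y)\vee\bigvee_{e\notin D}\big([e\in S]\wedge M_{D\cup\{e\}}\big)\Big).$$

Here $(y_e,\bar y_e)=(0,1)$ for $e\in D$, and $(y_e,\bar y_e)=([e\in S],M_{D\cup\{e\}})$ for $e\notin D$.

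We prove two claims by downward induction on $|D|$:

(a) $M_D(S)\ge F(S\setminus D)$ for all $S$;

(b) $M_D(S)\le F(S\setminus D)$ if $|S\setminus D|+|D|<\ell+w$.

Both are immediate for $|D|=w$.

*(Part a).* Let $F(S\setminus D)=1$, so that $\theta_D=1$. If $S\setminus D$ is not admissible, then $F(S\setminus(D\cup\{e\}))=1$ for some $e\in S\setminus D$, and the corresponding disjunct is true. If $S\setminus D$ is admissible, then induction gives $\bar y_e=1$ for all $e\notin S\cup D$. So $(y,\bar y)$ dominates the correct input for $S\setminus D$, and $C$ outputs $1$.

*(Part b).* Let $F(S\setminus D)=0$ and $\theta_D=1$. Then $S\setminus D$ is not admissible. For $e\in S\setminus D$, the cardinality condition also holds for $D\cup\{e\}$, so $M_{D\cup\{e\}}(S)=0$. Thus the disjunction over $e$ is false. Also, $(y,\bar y)$ is dominated by the correct input for $S\setminus D$, so $C$ outputs $0$.

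The required circuit is $M_\emptyset$. There are at most $n^w+1$ sets $D$, and each contributes $\|\mathcal A\|^{O(1)}$ gates. ∎

**Theorem 4.2.** *Every stratified problem $\mathcal A$ with $n$ hypotheses has, for each $k\le\lceil\log(n+1)\rceil$, a $k$-translation of size $n^{n/2^k}\|\mathcal A\|^{O(1)}$.*

*Proof.* Let $K=2^k$ and $w=\lfloor n/K\rfloor+1$. For $0\le b<K$, let $M^b$ be the circuit of Lemma 4.1 with $\ell=bw$. Read $Y\subseteq Z$ as a $k$-bit number, and let $b(Y)$ be $K-1$ minus that number. Thus $Y'\subsetneq Y$ implies $b(Y')>b(Y)$. Define

$$f(S\cup Y)=\bigvee_{Y'\subseteq Y}M^{b(Y')}(S),\qquad g(S\cup Y)=\bigvee_{Y'\subseteq Y}\big[\,|S|\ge(b(Y')+1)w\,\big].$$

These functions have monotone circuits of the required size. Let $\mathcal B$ be the corresponding positive problem.

If $S$ is admissible for $\mathcal A$, choose $Y$ with $b(Y)=\lfloor|S|/w\rfloor$. Then $S\cup Y$ is admissible for $\mathcal B$.

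Conversely, let $S\cup Y$ be admissible for $\mathcal B$. Then $|S|<(b(Y)+1)w$, so the terms of $f$ with $Y'\ne Y$ vanish. Hence $M^{b(Y)}(S)=1$, and $S$ contains an admissible set of $\mathcal A$.

Under strictly positive penalties, a set that properly contains an admissible set is not optimal. This gives (1). ∎

## 5 Lower Bounds

### 5.1 Preliminaries on complexity theory

Since we bound the size of translations, and not the time needed to find them, the relevant algorithms are nonuniform. Fix a universal random access machine. The *cost* of an algorithm with advice is the length of its advice plus its worst-case running time.

Let $\mathrm{sat}(m,\rho)$ be the least cost of deciding the satisfiability of Boolean circuits with $\rho$ inputs and at most $m$ gates. For $p\ge1$, put

$$\alpha(p)=\inf\{a:\ \mathrm{sat}(m,\lfloor p\log m\rfloor)=O(m^a)\},\qquad \sigma=\inf_{p\ge1}\alpha(p)/p.$$

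Exhaustive search gives $\alpha(p)\le p+O(1)$, so $0\le\sigma\le1$. We consider three assumptions.

- **(W)** The function $\alpha$ is unbounded.
- **(S)** $\sigma=1$.
- **(S′)** For every $\delta<1$ there is an integer $c\ge1$ such that $\mathrm{sat}(\rho^c,\rho)\ge2^{\delta\rho}$ for all large $\rho$.

Assumption (W) is the nonuniform form of $\mathrm{FPT}\ne\mathrm{W[P]}$ (see Flum and Grohe 2006). If it fails, there is one constant $c$ such that $p$-Clique on $v$ vertices has circuits of size $O(v^c)$ for every fixed $p$.

We do not use the Exponential Time Hypothesis, whose refutation was announced in 2026 (see MIT Hardness Group et al. 2026). The reported algorithms take time $2^{O(s/\sqrt{\log s})}$ on formulas of length $s$. This bound does not improve on exhaustive search when a circuit has polynomially more gates than inputs.

### 5.2 Results

Fix a sufficiently large absolute constant $c_0$. Let $\Sigma(n,k)$ be the maximum, over stratified problems with $n$ hypotheses and size at most $n^{c_0}$, of the least size of a $k$-translation. Theorem 4.2 gives

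$$\Sigma(n,k)\le n^{n/2^k+O(1)}.$$

We begin with the bound that needs no assumption. Its proof follows the use of independent copies of a hard monotone function by Jukna (2004), Kardeş (2026) and Sheshadri (2026).

**Theorem 5.1.** *For all large $n$ and all $k\le\log n$, some stratified problem with $n$ hypotheses and size at most $n^{c_0}$ has only weak $k$-translations of size at least $2^{\Omega(\sqrt{n/2^k})}/n^{O(1)}$. In particular, polynomial size requires $k\ge\log n-2\log\log n-O(1)$.*

*Proof.* Let $K=2^k$ and $v=\lfloor n/(K+1)\rfloor$. We may assume that $v$ is large. By Theorem 4 of Sheshadri (2026), there is a monotone function $Q$ of $v$ variables that has polynomial-size circuits but needs monotone circuits of size $2^{\Omega(\sqrt v)}$.

Take $K+1$ disjoint blocks of $v$ hypotheses. Declare a set admissible if, for some $i$:

- each block before the $i$-th holds a maximal false point of $Q$;
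- the $i$-th block holds a minimal true point of $Q$;
- the set contains nothing else.

This condition has a polynomial-size circuit. Every admissible set is minimal, since a minimal true point is nonempty and lies in no false point.

Let $\mathcal B$ be a weak $k$-translation, with counting function $N$. Suppose that $o$ consists of maximal false points in the first $i-1$ blocks, and that $N(o)\ge i-1$. For $X$ in block $i$, consider the monotone function $G(X)=[N(o\cup X)\ge i]$.

By Lemma 3.3, $G$ accepts every minimal true point of $Q$. So either $G=Q$, or $G$ accepts a maximal false point, by which we can extend $o$. Starting from $o=\emptyset$, we cannot extend $K+1$ times, because $N\le K$. Hence some such $G$ equals $Q$. By Lemma 2.1, it has a monotone circuit of size $O(K\|\mathcal B\|^2+K^2)$. ∎

The next theorem is our main technical result. It needs no assumption, and is proved in Section 6.

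**Theorem 5.2.** *There is a constant $c_1$ such that the following holds for all large $n$. Let $k,m,\rho$ be integers with $\frac12\log n\le k\le\log n$, $\;16\le m\le n^{1/8}$, $\;1\le\rho\le m$, and*

$$\rho\le\frac n{2^k}\,\big(k-2\log m-4\log\log n\big)-9\log n.\tag{2}$$

*Then some stratified problem with $n$ hypotheses and size at most $n^{c_0}$ has only weak $k$-translations of size at least $\mathrm{sat}(m,\rho)/n^{c_1}$.*

For a constant $j\ge0$, define the exponent of the translation size by

$$E(j)=\limsup_{i\to\infty}\frac{\log\Sigma(2^i,\,i-j)}{i}.$$

**Theorem 5.3.** *With constants independent of $j$,*

$$\sigma\,2^j-O(1)\le E(j)\le2^j+O(1).$$

*In particular, $E(j)=2^j\pm O(1)$ under (S). Under (W), $E(j)$ tends to infinity with $j$, so $\Sigma(n,k(n))$ is not polynomially bounded for any $k(n)=\log n-\omega(1)$.*

*Proof.* *(Upper bound).* This is Theorem 4.2.

*(Lower bound).* Let $x=2^j$. We may assume $x\ge32$. Given a large $m$, let $n$ be the least power of two with $n\ge m^x$, and let $k=\log n-j$. The right side of (2) is then at least $(x-12)\log n$.

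Theorem 5.2 thus applies with $\rho=\lfloor p\log m\rfloor$ and $p=x(x-12)$. Since $n<2m^x$, it gives $\alpha(p)\le x(E(j)+c_1)$. As $\alpha(p)\ge\sigma p$, we obtain $E(j)\ge\sigma(x-12)-c_1$.

*(Threshold).* Now let $n$ be the least power of two with $n\ge m^8$. For large $m$, the right side of (2) is at least $(x/2-9)\log n$. The same reasoning gives

$$\alpha(4x-72)\le8(E(j)+c_1).$$

The function $\alpha$ is nondecreasing, so (W) implies $E(j)\to\infty$. Finally, $\Sigma$ is nonincreasing in $k$. A polynomial bound for some $k(n)=\log n-\omega(1)$ would therefore bound all the $E(j)$. ∎

**Theorem 5.4.** *Assume (S′). If $x=n/2^{k(n)}$ tends to infinity and $x=n^{o(1)}$, then $\Sigma(n,k(n))=n^{(1\pm o(1))x}$.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, fix $0<\delta<1$ and take $c$ from (S′). Put $\rho=\lfloor\delta x\log n\rfloor$ and $m=\rho^c=n^{o(1)}$.

The right side of (2) is $(1-o(1))\,x\log n$, so Theorem 5.2 applies for large $n$. It gives $\Sigma(n,k(n))\ge n^{\delta^2x-O(1)}$. Now let $\delta$ tend to $1$. ∎

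## 6 From Small Translations to Satisfiability Algorithms

The idea of the proof is as follows. We build a long chain of admissible sets out of satisfiable circuits. The counting function $N$ has too few values to increase at every step of the chain. By Lemma 3.3, a step where it stalls shows that the upper set is not minimal. We arrange that this certifies the satisfiability of one circuit written in that set.

The set itself must not depend on a witness for that circuit. We can then substitute an unknown circuit and use the stall as a test.

### 6.1 The abduction problem

Let $L=m^2$. For $m\ge16$, a circuit with $\rho\le m$ inputs and at most $m$ gates can be encoded by a string $\varphi\in\{0,1\}^L$. A *witness* for $\varphi$ is an input $a\in\{0,1\}^\rho$ that the circuit accepts. Strings that encode no circuit have no witness. We speak of *yes-instances* and *no-instances*, and fix a witness $a(\varphi)$ for each yes-instance.

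Put $\lambda=\log n$, $K=2^k$, $x=n/K$, and

$$q=L\lceil\lambda\rceil^2,\qquad t=\Big\lfloor\frac K{q-3}\Big\rfloor+1,\qquad w=\Big\lfloor\Big(1-\frac1\lambda\Big)x\Big\rfloor,$$

$$r=\Big\lfloor\frac n{4q\lambda}\Big\rfloor,\qquad u=2r+w\Big\lceil\frac{tq}{q-1}\Big\rceil.$$

The following two lemmas are proved in the appendix.

**Lemma 6.1.** *We have $1\le w\le r$, $\ \binom rw\ge2^\rho n^8$, and $(t+q)(2L+2\rho)+(q-1)u\le n$.*

Given vectors $h(1),\dots,h(u)\in\{0,1\}^\rho$, write $h(X)=\bigoplus_{e\in X}h(e)$ for $X\subseteq\{1,\dots,u\}$. Let $\eta=n^{-3}$.

**Lemma 6.2.** *The vectors can be chosen so that the following holds for every $\ell$ with $r\le\ell\le u-r-w$. Let $X$ be a uniform $\ell$-set, $W$ a uniform $w$-subset of its complement, and $X'=X\cup W$. Let $R$ be an independent uniform vector. Then $(X,h(W))$ is within total variation distance $\eta$ of $(X,R)$, and $(X',h(W))$ is within distance $\eta$ of $(X',R)$.*

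Fix such vectors.

**Fields.** A *field* consists of two hypotheses, marked $0$ and $1$, for each of $L+\rho$ positions. The *code* $\langle\varphi,a\rangle$ selects one hypothesis in each position, according to the bits of $\varphi$ and $a$. The set $\langle\varphi,*\rangle$ selects according to $\varphi$ in the first $L$ positions, and takes both hypotheses in the others.

Thus $\langle\varphi',a\rangle\subseteq\langle\varphi,*\rangle$ if and only if $\varphi'=\varphi$. Distinct codes are incomparable.

**Hypotheses.** The problem $\mathcal A$ has:

- $t$ fields called *blocks*, numbered $1,\dots,t$;
- $q$ fields called *entries*, indexed modulo $q$;
- $q-1$ copies of $\{1,\dots,u\}$ called *slots*, indexed modulo $q-1$.

By Lemma 6.1 these use at most $n$ hypotheses. We add dummy hypotheses, which occur in no admissible set, to reach exactly $n$. The part of a set that lies in the blocks is its *outer part*. The part in the entries and slots is its *inner part*.

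**Times.** A *time* is an integer $\tau$ with $0\le\tau\le tq$. The *epoch* of a time $\tau\ge1$ is $\lceil\tau/q\rceil$. For a slot $s$, put

$$\ell_s(\tau)=r+w\cdot|\{\tau':1\le\tau'\le\tau,\ \tau'\equiv s\ (\mathrm{mod}\ q-1)\}|.$$

Then $r\le\ell_s(\tau)\le u-r$. In passing from $\tau-1$ to $\tau$, only $\ell_\tau$ changes, and it grows by $w$.

**Admissible sets.** A set $S$ is admissible if it satisfies the following conditions for some time $\tau\ge1$, of epoch $i$. We then say that $S$ *has time* $\tau$.

- **(A1)** Each block before the $i$-th holds a set of the form $\langle\psi,*\rangle$. Block $i$ holds a code $\langle\psi,a\rangle$ in which $a$ is a witness for $\psi$. The later blocks are empty.
- **(A2)** Each entry $l$ holds a code $\langle\varphi_l,z_l\rangle$.
- **(A3)** The part $X_s$ of $S$ in each slot $s$ has size $\ell_s(\tau)$.
- **(A4)** For $d=1,\dots,q-1$, the vector $z_{\tau+d}\oplus h(X_{\tau+d})$ is a witness for $\varphi_{\tau+d}$.

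The moduli for entries and slots differ. In (A4) every slot is used once, and every entry is used once except entry $\tau$. So a set of time $\tau$ stores masked witnesses for all its entries but one.

Since $tq\le n$, these conditions are checked by a circuit whose size is a fixed polynomial in $n$. This defines the stratified problem $\mathcal A$, of size at most $n^{c_0}$.

Call an outer part *good for epoch $i$* if it satisfies (A1) and its first $i-1$ blocks hold no-instances.

**Lemma 6.3.** *Let $S$ have time $\tau$ and an outer part that is good for the epoch of $\tau$. If $\varphi_\tau$ is a no-instance, then $S$ is minimal.*

*Proof.* Let $S'\subseteq S$ have time $\tau'$, and let $i,i'$ be the epochs of $\tau,\tau'$. By (A2), the two sets have the same entries. If $\tau'\not\equiv\tau\pmod q$, then (A4) for $S'$ gives a witness for $\varphi_\tau$. Hence $\tau'\equiv\tau\pmod q$.

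If $i'>i$, then block $i'$ is nonempty in $S'$ and empty in $S$, which is impossible. If $i'<i$, then block $i'$ of $S'$ contains a witness for the no-instance in block $i'$ of $S$, which is also impossible.

So $i'=i$, and therefore $\tau'=\tau$. Sets of the same time have the same size, so $S'=S$. ∎

### 6.2 Random inner parts

Let $\mu$ be a distribution on the yes-instances. For each time $\tau$, define a distribution $\mathcal D_\tau$ on inner parts as follows.

1. Draw all the $\varphi_l$ independently from $\mu$.
2. Draw each $X_s$ independently and uniformly among the sets of size $\ell_s(\tau)$.
3. Put $z_{\tau+d}=a(\varphi_{\tau+d})\oplus h(X_{\tau+d})$ for $d=1,\dots,q-1$.
4. Draw $z_\tau$ independently and uniformly.

The result satisfies (A2)–(A4). Moreover, $\varphi_\tau$ is independent of all the other data, and its witness is never used.

**Lemma 6.4.** *For $1\le\tau\le tq$ there is a random pair of inner parts $I\subsetneq I'$ such that the law of $I$ is within distance $\eta$ of $\mathcal D_{\tau-1}$, and the law of $I'$ is within distance $\eta$ of $\mathcal D_\tau$.*

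*Proof.* The two distributions treat all instances in the same way. They also agree on all slots other than slot $\tau$, and on the masks $z_{\tau+1},\dots,z_{\tau+q-2}$. Draw these data once, for both $I$ and $I'$.

In $\mathcal D_{\tau-1}$, slot $\tau$ determines $z_\tau$, and $z_{\tau-1}$ is uniform. In $\mathcal D_\tau$, the same slot determines $z_{\tau+q-1}=z_{\tau-1}$, and $z_\tau$ is uniform.

Draw $X,W,X'$ as in Lemma 6.2, with $\ell=\ell_\tau(\tau-1)$. In slot $\tau$, give $I$ the set $X$ and give $I'$ the set $X'$. In both inner parts, put

$$z_\tau=a(\varphi_\tau)\oplus h(X),\qquad z_{\tau-1}=a(\varphi_{\tau-1})\oplus h(X').$$

Then $I\subsetneq I'$.

In $I$, the mask $z_\tau$ is as prescribed by $\mathcal D_{\tau-1}$, while $z_{\tau-1}=a(\varphi_{\tau-1})\oplus h(X)\oplus h(W)$. Replacing $h(W)$ by an independent uniform vector gives exactly $\mathcal D_{\tau-1}$. By Lemma 6.2, this changes the law by at most $\eta$.

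In $I'$, the mask $z_{\tau-1}$ is as prescribed by $\mathcal D_\tau$, while $z_\tau=a(\varphi_\tau)\oplus h(X')\oplus h(W)$. The same argument applies, using the second assertion of Lemma 6.2. ∎

### 6.3 Extracting the algorithm

Let $\mathcal B$ be a weak $k$-translation of $\mathcal A$, with counting function $N$. We may assume $\|\mathcal B\|\le2^n$, since otherwise exhaustive search already gives the bound of Theorem 5.2. With $\mathcal B$ as advice, $N$ can then be evaluated at cost $n^{O(1)}\|\mathcal B\|$.

A *test* is an algorithm with advice that reads a string in $\{0,1\}^L$, has cost $n^{O(1)}\|\mathcal B\|$, and accepts no no-instance. The exponent hidden here is an absolute constant.

**Lemma 6.5.** *For every distribution $\mu$ on the yes-instances, some test accepts with $\mu$-probability at least $1/q$.*

*Proof.* Suppose that there is no such test. For any subset $o$ of the blocks and any time $\tau$, put

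$$\Phi(o,\tau)=\mathbb E_{I\sim\mathcal D_\tau}\,N(o\cup I).$$

This quantity lies in $[0,K]$ and is monotone in $o$. We show that it must nevertheless exceed $K$.

*(Within an epoch).* Call a set $S$ *flat* if $N(S\setminus\{e\})=N(S)$ for some $e\in S$. By Lemma 3.3, a minimal set is not flat. Let $o$ be good for epoch $i$, and let $\tau$ belong to that epoch. We claim that

$$\Pr_{I\sim\mathcal D_\tau}[\,o\cup I\text{ is flat}\,]<1/q.\tag{3}$$

Otherwise, since $\varphi_\tau$ is independent of the remaining data, we can fix those data so that the probability over $\varphi_\tau\sim\mu$ is at least $1/q$. Take them, together with $o$, as advice. On input $\varphi$, put $\varphi_\tau=\varphi$ and accept if the resulting set is flat.

This takes at most $n+1$ evaluations of $N$. The set is admissible whatever $\varphi$ is, because (A4) does not involve entry $\tau$. If $\varphi$ is a no-instance, the set is minimal by Lemma 6.3, and so $\varphi$ is rejected. We have obtained a test, contrary to our supposition. This proves (3).

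Now take $I\subsetneq I'$ from Lemma 6.4. We always have $N(o\cup I')\ge N(o\cup I)$, and the difference is at least $1$ unless $o\cup I'$ is flat. By (3), its expectation is at least $1-1/q-\eta$. Passing to $\mathcal D_\tau$ and $\mathcal D_{\tau-1}$ changes each of the two expectations by at most $K\eta$. Since $(2K+1)\eta\le1/q$, we get

$$\Phi(o,\tau)-\Phi(o,\tau-1)\ge1-2/q.$$

Summing over the $q$ times of the epoch shows that, for every $o$ that is good for epoch $i$,

$$\Phi(o,iq)\ge\Phi(o,(i-1)q)+q-2.\tag{4}$$

*(Across epochs).* We construct sets $o_0=\emptyset,o_1,\dots,o_t$. The set $o_i$ has a set $\langle\psi,*\rangle$ with $\psi$ a no-instance in each of the first $i$ blocks, and contains nothing else. It will satisfy

$$\Phi(o_i,iq)\ge i(q-3).\tag{5}$$

This holds for $i=0$. Given $o_{i-1}$, let $o[\psi]$ be obtained from it by putting $\langle\psi,*\rangle$ in block $i$.

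By Hoeffding's inequality and a union bound, there is a list of $2K^2(L+1)$ inner parts with the following property. For every $\psi\in\{0,1\}^L$, the average $\widehat\Phi(\psi)$ of $N(o[\psi]\cup I)$ over the list is within $1/2$ of $\Phi(o[\psi],iq)$.

Let $\psi^*$ maximize $\widehat\Phi$ among the no-instances, and put $o_i=o[\psi^*]$. Accepting $\psi$ when $\widehat\Phi(\psi)>\widehat\Phi(\psi^*)$ is a test, with the list, $o_{i-1}$ and $\psi^*$ as advice. By our supposition it cannot accept every yes-instance. So some yes-instance $\psi$ satisfies $\widehat\Phi(\psi)\le\widehat\Phi(\psi^*)$.

Let $o$ be obtained from $o_{i-1}$ by putting $\langle\psi,a(\psi)\rangle$ in block $i$. Then $o$ is good for epoch $i$, and $o_{i-1}\subseteq o\subseteq o[\psi]$. Using (4),

$$\begin{aligned}\Phi(o_i,iq)&\ge\Phi(o[\psi],iq)-1\\&\ge\Phi(o,iq)-1\\&\ge\Phi(o,(i-1)q)+q-3\\&\ge\Phi(o_{i-1},(i-1)q)+q-3.\end{aligned}$$

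This proves (5). For $i=t$ it gives $\Phi(o_t,tq)\ge t(q-3)>K$, a contradiction. ∎

*Proof of Theorem 5.2.* Apply Lemma 6.5 repeatedly, each time with $\mu$ uniform on the yes-instances that no earlier test accepts. Since $2^L(1-1/q)^{qL}<1$, at most $qL\le n$ tests together accept all yes-instances. None of them accepts a no-instance. Their disjunction therefore decides satisfiability at cost $n^{O(1)}\|\mathcal B\|$. ∎

## 7 Related Work

The complexity of abduction was charted by Eiter and Gottlob (1995) for classical theories, by Eiter, Gottlob and Leone (1997) for logic programs, and by Perri et al. (2005) for logic programs with penalties. Cadoli et al. (2000) compared the succinctness of nonmonotonic formalisms, and Liberatore and Schaerf (2007) studied the compilation of abduction. We are not aware of earlier bounds relating program size to the number of auxiliary hypotheses needed to remove negation.

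The closest results concern NOT gates. Markov (1958) showed that $\lceil\log(n+1)\rceil$ of them suffice for every function, and Fischer (1975) achieved this with polynomial overhead. Jukna (2004) proved that some monotone operators with polynomial-size circuits need $\log n-O(\log\log n)$ of them to keep polynomial size.

Kardeş (2026) obtained this for single-output functions. Kardeş also showed that $\lceil\log n\rceil-j$ gates suffice for monotone functions with polynomial-size circuits, at size $n^{2^j+O(1)}$. Sheshadri (2026) sharpened the lower bound to $\log n-2\log\log n-O(1)$. Theorems 4.2 and 5.1 adapt these arguments, and we claim little novelty for them.

Theorem 5.2 reaches the range that these lower bounds leave open. It also applies to NOT gates, in the following sense. Suppose that a circuit with $k$ NOT gates has the minimal sets of $\mathcal A$ as its minimal true points. Fixing the outputs of the NOT gates writes the circuit as a disjunction of $2^k$ terms $f_\beta\wedge\neg g_\beta$, with $f_\beta,g_\beta$ monotone. Counting the true $f_\beta$ gives a function with the properties in Lemma 3.3, and Section 6 applies unchanged. This does not close the gap for monotone functions in P, since the admissible sets of our problem are not upward closed.

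Several ingredients of the reduction are borrowed:

- Locating a failing step in a chain of satisfiability instances comes from the easy–hard argument of Kadin (1988).
- Combining weak tests by means of advice is familiar from the study of bounded queries (Amir, Beigel and Gasarch 2003).
- The slots are write-once memories (Rivest and Shamir 1982), read through a syndrome as in Cohen, Godlewski and Merkx (1986).
- Lemma 6.2 is an instance of the leftover hash lemma (Impagliazzo, Levin and Luby 1989).

What we add is the rotating arrangement of masked witnesses, with the two-level potential argument. It lets almost every hypothesis contribute almost $\log n$ bits of hardness, which is why the exponents match.

## 8 Conclusion

We have measured the cost of removing stratified negation from abduction with penalization, when one program must serve all strictly positive penalty functions. Polynomial size is always attainable with $\log n-O(1)$ auxiliary hypotheses. Under (W), this number is optimal up to an additive constant. Under (S), withholding $j$ of the $\log n$ hypotheses leads to a size exponent of $2^j\pm O(1)$.

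The sharp bounds are conditional, and they concern $k=(1-o(1))\log n$. We leave open whether the threshold holds without any assumption, and what the exact size is for smaller $k$.

## Appendix A Proofs of Lemmas 6.1 and 6.2

*Proof of Lemma 6.1.* The hypotheses of Theorem 5.2 give $L\le n^{1/4}$, $\rho\le L$ and $x\le\sqrt n$. Since $\rho\ge1$, condition (2) gives $x>9$, so $w\ge1$.

*(The binomial coefficient).* For large $n$ we have $r/w\ge K/(5q\lambda)$. Hence

$$\log(r/w)\ge y,\qquad\text{where } y=k-2\log m-3\log\lambda-3.$$

For large $n$ we have $0<y\le\lambda$, and in particular $w\le r$. Using $w\ge(1-1/\lambda)x-1$ and then (2),

$$\log\binom rw\ge wy\ge x(y-1)-\lambda\ge x(k-2\log m-4\log\lambda)-\lambda\ge\rho+8\lambda.$$

*(The number of hypotheses).* This number is at most

$$wtq+4Lt+2qr+(4L+w)q.$$

Since $q\ge6$, we have $tq\le K(1+6/q)+q$ and $t\le2K/q+1$. Since $q\ge L\lambda^2$, it follows that

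$$wtq\le\Big(1-\frac1\lambda\Big)n+\frac{6n}{\lambda^2}+wq,\qquad 4Lt\le\frac{8n}{\lambda^2}+4L,\qquad 2qr\le\frac n{2\lambda}.$$

The terms $Lq$ and $wq$ are $O(n^{3/4}\lambda^2)$. The total is thus at most

$$n-\frac{n}{2\lambda}+\frac{14n}{\lambda^2}+O(n^{3/4}\lambda^2),$$

which is less than $n$ for large $n$. ∎

*Proof of Lemma 6.2.* Choose $h(1),\dots,h(u)$ independently and uniformly. Fix a set $A$ with $|A|\ge r$, and let $W$ be a uniform $w$-subset of $A$.

For distinct sets $W_1,W_2$, the vector $h(W_1)\oplus h(W_2)$ is uniform. Therefore the collision probability $\kappa$ of $h(W)$ satisfies

$$\mathbb E_h\,\kappa\le\binom rw^{-1}+2^{-\rho}.$$

By the Cauchy–Schwarz inequality, the distance of $h(W)$ from uniform is at most $\frac12\sqrt{2^\rho\kappa-1}$. By Jensen's inequality and Lemma 6.1, its expectation over $h$ is at most $\frac12n^{-4}$.

Given $X$, the set $W$ is a uniform $w$-subset of the complement of $X$. Given $X'$, it is a uniform $w$-subset of $X'$. Both of these sets have at least $r$ elements. Averaging over $X$, or over $X'$, shows that each distance in the lemma has expectation at most $\frac12n^{-4}$.

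There are at most $2u\le2n$ such distances. For some choice of $h$, their sum is therefore at most $n^{-3}$. ∎
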